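\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theo}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence of the Proximal Iteratively Reweighted Algorithm\\ from Two Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Lu, Wei, Lin and Yan for the Proximal Iteratively REweighted (PIRE) algorithm. A step of PIRE is described by two inequalities, each with a free test point. Tested at the iterates, they add up to the descent estimate. With the test points held fixed, they pass to the limit and become the stationarity condition. No subdifferential calculus is needed. The weights are taken in the compact space $[0,\infty]^d$, so the limit also needs no bound on them. The proof covers nonsmooth, nonseparable penalties and the whole range $\mu>L/2$, and it applies to alternating updates. We also correct the step size condition for parallel splitting.
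\end{abstract}

\section{Introduction}

Lu, Wei, Lin and Yan \cite{pire} introduced PIRE for the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} F(x)=\lambda f(g(x))+h(x),\qquad \lambda>0 .
\end{equation}
We use their conditions in the following form.
\begin{itemize}
\item[\textbf{C1}] $f$ is concave, continuous and nondecreasing in each coordinate on a convex set $Y\supseteq\R^d_+$.
\item[\textbf{C2}] $g:\R^n\to\R^d_+$ has convex components.
\item[\textbf{C3}] $h$ is differentiable and $\nabla h$ is $L$-Lipschitz.
\item[\textbf{C4}] $F(x)\to\infty$ as $\|x\|\to\infty$.
\end{itemize}
The domain and the continuity of $f$ are left implicit in \cite{pire}.\footnote{Continuity costs nothing if the algorithm is defined at every point. We use it at interior points of $Y$, where it is automatic, and relative to $\R^d_+$ at points $y=g(x)$. A supergradient at such a $y$ makes $f$ upper semicontinuous there. For lower semicontinuity, fix $0<t<1$. Every $y'\in\R^d_+$ near $y$ satisfies $y'\ge ty$, so $f(y')\ge tf(y)+(1-t)f(0)$.}
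Condition \textbf{C2} appears there as the convexity of $\lambda\ip{w}{g(x)}+\frac12\|x-b\|^2$ for all $w\ge0$. This is equivalent: take $w=te_i$, divide by $t$ and let $t\to\infty$. We do not need their assumption $f\ge0$. Thus $Y$ can be taken open for the usual penalties, such as $(y+\epsilon)^p$, $\log(y+\epsilon)$, capped $\ell_1$, SCAD and MCP, by extending them linearly to negative arguments.

The main result of \cite{pire}, their Theorems 1 and 2, says that PIRE decreases $F$ by a fixed multiple of the squared step, that the iterates are bounded, that the smallest of the first $N$ squared steps is $O(1/N)$, and that accumulation points are stationary. As in their proof, $x^*$ is called \emph{stationary} if there is $w^*\in\R^d_+$ with
\begin{equation}\label{eq:stat}
w^*\in-\partial(-f)(g(x^*)),\qquad
0\in\lambda\,\partial\ip{w^*}{g(\cdot)}(x^*)+\nabla h(x^*).
\end{equation}
Here $\partial$ is the subdifferential of a convex function. We shall use only its definition.

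\subsection{Related Works}

The proof in \cite{pire} picks a subgradient of $\ip{w^k}{g(\cdot)}$ at $x^{k+1}$, where $w^k$ is the current weight, and obtains (\ref{eq:stat}) by citing upper semicontinuity of Clarke's subdifferential. That property concerns a fixed function which is Lipschitz near the limit point. It therefore presupposes that $g(x^*)$ is interior to $Y$. It also does not apply directly, since $\ip{w^k}{g(\cdot)}$ changes with $k$. To complete this route, one extracts a limit of the weights, splits the subgradient by the sum rule, extracts a limit of the subgradients of each $g_i$, and uses the closed graphs of $\partial(-f)$ and of each $\partial g_i$. Yu and Pong \cite[Theorem 3.1]{yupong} write out an argument of this type for $g(x)=|x|$, convex $h$, and a separable $C^1$ function $f$ with finite slope at zero.

The closest argument to ours is that of Razaviyayn, Hong and Luo \cite[Theorem 1]{rhl}, from which we take the idea of passing to the limit at a fixed test point. Their surrogate must majorize $F$, match its directional derivatives, and depend continuously on the current iterate. The surrogate of PIRE can violate the first requirement when $\mu<L$, and the other two at a kink of $f$. Mairal \cite{mairal} requires a smooth difference between surrogate and objective, which also excludes kinks. Le Thi, Le, Phan and Tran \cite{lethi} allow a nonsmooth separable $f$. They lift the problem to the epigraph of $g$ and choose $\mu$ by a majorization test.

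Convergence of the whole sequence has been proved for PIRE and related methods under the Kurdyka--\L{}ojasiewicz property and further regularity of $f$ \cite{ochs,sun,repetti,zhang}. We do not pursue that question. Infinite weights are familiar from reweighted least squares, where they are known as the singularity issue \cite{fbn}.

\subsection{Contributions}

We derive the whole theorem from inequalities (\ref{eq:A}) and (\ref{eq:B}) below. The descent estimate has the same ingredients as in \cite{pire}, arranged so that the weights cancel in one addition. The main simplification is in the proof of stationarity. No subgradient of $g$ is introduced, and the sum rule and the closed graph theorems are replaced by one fact about numbers: multiplication is lower semicontinuous on $[0,\infty]$.

At interior points of $Y$ this gives (\ref{eq:stat}). At boundary points (\ref{eq:stat}) can be false (Example 1), and the same proof gives its analogue with infinite weights. The alternating version, which has a separate proof in \cite{pire}, follows by summing the two inequalities over the blocks.

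The proofs of the theorems use two textbook facts. A finite convex function on $\R^n$ is continuous \cite[Corollary 10.1.1]{rock}, so $g$ and $F$ are continuous. Under \textbf{C3} we have the descent lemma \cite[Proposition A.24]{bert}:
\begin{equation}\label{eq:descent}
h(x+\Delta)\le h(x)+\ip{\nabla h(x)}{\Delta}+\tfrac L2\|\Delta\|^2 .
\end{equation}

\section{Proximal Iteratively Reweighted Algorithm}

Fix $\mu>L/2$ and any $x^1\in\R^n$. Step $k\ge1$ of PIRE first chooses a supergradient $w^k\in\R^d$ of $f$ at $g(x^k)$. By definition, this means
\begin{equation}\label{eq:A}\tag{A}
f(y)+\ip{w^k}{g(x^k)}\le f(g(x^k))+\ip{w^k}{y}\qquad\text{for all }y\in Y .
\end{equation}
Taking $y=g(x^k)+e_i$ shows that $w^k\ge0$. The next iterate is
\begin{equation}\label{eq:step}
x^{k+1}=\arg\min_x\ \lambda\ip{w^k}{g(x)}+\frac\mu2\Big\|x-x^k+\frac1\mu\nabla h(x^k)\Big\|^2 .
\end{equation}
Write $\Delta^k=x^{k+1}-x^k$ and $q^k=\nabla h(x^k)+\mu\Delta^k$. Then
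\begin{equation}\label{eq:B}\tag{B}
\lambda\ip{w^k}{g(x^{k+1})}\le\lambda\ip{w^k}{g(z)}+\ip{q^k}{z-x^{k+1}}\qquad\text{for all }z\in\R^n .
\end{equation}
This is the classical variational inequality of a proximal step \cite[Proposition 12.26]{bc}. To check it, let $r$ be the right side minus the left side. By \textbf{C2}, moving from $x^{k+1}$ to $x^{k+1}+t(z-x^{k+1})$, with $0<t\le1$, increases the objective in (\ref{eq:step}) by at most $tr+\frac\mu2t^2\|z-x^{k+1}\|^2$. Since $x^{k+1}$ is the minimizer, this quantity is nonnegative for all small $t$, so $r\ge0$.

\section{Convergence Analysis of PIRE}

Throughout this section, \textbf{C1}--\textbf{C4} hold and $\delta=\mu-L/2>0$.

\begin{theo}\label{thm:descent}
The iterates of PIRE have the following properties.
\begin{enumerate}[(1)]
\item $F(x^k)-F(x^{k+1})\ge\delta\|\Delta^k\|^2$ for all $k\ge1$.
\item They are bounded, and $F(x^k)$ decreases to a finite limit $F^*$.
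\item $\sum_{k\ge1}\|\Delta^k\|^2\le(F(x^1)-F^*)/\delta$. Hence $\Delta^k\to0$.
\end{enumerate}
\end{theo}

\begin{proof}
Add $\lambda$ times (\ref{eq:A}) at $y=g(x^{k+1})$ to (\ref{eq:B}) at $z=x^k$. The weights cancel, leaving
\[
\lambda f(g(x^{k+1}))\le\lambda f(g(x^k))-\ip{\nabla h(x^k)}{\Delta^k}-\mu\|\Delta^k\|^2 .
\]
Adding (\ref{eq:descent}) gives part (1). Part (2) follows from \textbf{C4} and the continuity of $F$. Summing part (1) gives part (3).
\end{proof}

We use the convention $\infty\cdot0=0$.

\begin{theo}\label{thm:stat}
Let $x^*$ be an accumulation point of the iterates.
\begin{enumerate}[(1)]
\item There is $w^*\in[0,\infty]^d$ such that, for all $y\in\R^d_+$ and $z\in\R^n$,
\begin{align}
f(y)+\ip{w^*}{g(x^*)}&\le f(g(x^*))+\ip{w^*}{y},\label{eq:As}\tag{A$^*$}\\
\lambda\ip{w^*}{g(x^*)}&\le\lambda\ip{w^*}{g(z)}+\ip{\nabla h(x^*)}{z-x^*}.\label{eq:Bs}\tag{B$^*$}
\end{align}
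\item If $g(x^*)$ is interior to $Y$, or if the weights are bounded, then $x^*$ is stationary.
\item For every $N\ge1$, $\ \min_{1\le k\le N}\|\Delta^k\|^2\le(F(x^1)-F(x^*))/(N\delta)$.
\end{enumerate}
\end{theo}

\begin{proof}
(1) Since $[0,\infty]^d$ is compact, there is a subsequence along which $x^k\to x^*$ and $w^k\to w^*\in[0,\infty]^d$. As $\Delta^k\to0$, also $x^{k+1}\to x^*$ and $q^k\to\nabla h(x^*)$. Fix $y\ge0$ and $z$. On the right of (\ref{eq:A}) and (\ref{eq:B}), the weight multiplies a fixed nonnegative vector, so these sides converge to the right sides of (\ref{eq:As}) and (\ref{eq:Bs}). On the left, use
\[
\liminf w_i^ku^k\ge w_i^*u\qquad\text{whenever }0\le u^k\to u<\infty .
\]
This is trivial if $u=0$, and it is the limit of a product if $u>0$.

(2) If $g(x^*)$ is interior, fix a small $\epsilon>0$. For large $k$ in the subsequence, (\ref{eq:A}) at $y=g(x^k)-\epsilon e_i$ gives $\epsilon w_i^k\le f(g(x^k))-f(g(x^k)-\epsilon e_i)$, and the right side has a finite limit. So under either hypothesis $w^*$ is finite, and (\ref{eq:A}) passes to the limit for all $y\in Y$. Now (\ref{eq:As}) and (\ref{eq:Bs}) are the definitions of the two inclusions in (\ref{eq:stat}).

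(3) By continuity $F(x^*)=F^*$. Apply Theorem \ref{thm:descent}(3) to the first $N$ terms of the sum.
\end{proof}

The proof of the main theorem is now complete. Three remarks relate it to the statements in \cite{pire}.
\begin{enumerate}[(1)]
\item When $F^*\ge0$, for instance when $f$ and $h$ are nonnegative, Theorem \ref{thm:descent}(3) implies the bound $2F(x^1)/(2\mu-L)$ stated there. Some such normalization is necessary, because adding a constant to $h$ changes that bound but not the iterates.

\item Suppose that $g(x^*)$ is interior to $Y$ and $f$ is differentiable there. Then $w^*=\nabla f(g(x^*))$. Finite convex functions are locally Lipschitz, so
\[
F(z)-F(x^*)=\lambda\ip{w^*}{g(z)-g(x^*)}+\ip{\nabla h(x^*)}{z-x^*}+o(\|z-x^*\|).
\]
By (\ref{eq:Bs}), zero is a Fr\'echet subgradient of $F$ at $x^*$, and hence a limiting and a Clarke subgradient. In \cite{pire}, condition (\ref{eq:stat}) is also written as a subdifferential inclusion for $F$. At a kink of $f$ this must be read as notation for (\ref{eq:stat}); see Example 2.

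\item Taking $y=0$ in (\ref{eq:As}) shows that $w_i^*$ can be infinite only if $g_i(x^*)=0$. Such a weight acts in (\ref{eq:Bs}) as the constraint $g_i(z)=0$. Consider the unsmoothed $\ell_p$ penalty, $0<p<1$, written with $f(y)=\sum_iy_i^{p/2}$ and $g_i(x)=x_i^2$. Varying one nonzero coordinate in (\ref{eq:As}) and (\ref{eq:Bs}) gives $\lambda p|x_i^*|^p+x_i^*\nabla_ih(x^*)=0$, which is trivially true for the zero coordinates. This is the usual first-order condition for that problem \cite{zlu}.
\end{enumerate}

\section{PIRE with Multiple Splitting}

Now let $x=(x_1,\dots,x_S)$ and
\[
F(x)=\lambda\sum_{s=1}^Sf_s(g_s(x_s))+h(x),
\]
where each pair $f_s,g_s$ satisfies \textbf{C1} and \textbf{C2}, and $F$ satisfies \textbf{C4}. This is problem (\ref{eq:prob}) with $f(y)=\sum_sf_s(y_s)$ and $g(x)=(g_s(x_s))_s$. Both splitting methods choose a supergradient $w_s^k$ of $f_s$ at $g_s(x_s^k)$ and set
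\begin{equation}\label{eq:block}
x_s^{k+1}=\arg\min_{x_s}\ \lambda\ip{w_s^k}{g_s(x_s)}+\frac{\mu_s}2\Big\|x_s-x_s^k+\frac1{\mu_s}\nabla_sh(x^{k,s})\Big\|^2 ,
\end{equation}
with $\mu_s>0$. They differ in the point $x^{k,s}$ at which the gradient is evaluated.

\subsection{PIRE with Parallel Splitting}

PIRE-PS takes $x^{k,s}=x^k$. If all $\mu_s$ equal $\mu$, it coincides with PIRE and there is nothing more to prove. For the squared loss, Theorem 3 of \cite{pire}, in the supplementary material, asserts convergence whenever $\mu_s>\|A_s\|^2/2$ for all $s$. Example 3 shows that this is not sufficient. The following condition is.

\begin{theo}\label{thm:ps}
Let $h(x)=\frac12\|\sum_sA_sx_s-b\|^2$ and $\rho=\sum_s\|A_s\|^2/\mu_s<2$. Then Theorems \ref{thm:descent} and \ref{thm:stat} hold for PIRE-PS with $\delta=(1-\rho/2)\min_s\mu_s$.
\end{theo}

\begin{proof}
In the variables $\sqrt{\mu_s}\,x_s$, the iteration is PIRE with $\mu=1$, and the gradient of the loss has Lipschitz constant $\|\sum_sA_sA_s^T/\mu_s\|\le\rho$. So each step decreases $F$ by at least $(1-\rho/2)\sum_s\mu_s\|\Delta_s^k\|^2\ge\delta\|\Delta^k\|^2$, which gives the stated bounds. Conditions (\ref{eq:As}), (\ref{eq:Bs}) and (\ref{eq:stat}) are invariant under this change of variables.
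\end{proof}

\subsection{PIRE with Alternative Updating}

PIRE-AU takes $x^{k,s}=(x_1^{k+1},\dots,x_{s-1}^{k+1},x_s^k,\dots,x_S^k)$.

\begin{theo}\label{thm:au}
Let $h$ be continuously differentiable, let $\nabla_sh$ be $L_s$-Lipschitz in $x_s$, and let $\mu_s>L_s/2$ for all $s$. Then PIRE-AU satisfies
\[
F(x^k)-F(x^{k+1})\ge\sum_{s=1}^S(\mu_s-L_s/2)\|\Delta_s^k\|^2 ,
\]
and Theorems \ref{thm:descent} and \ref{thm:stat} hold with $\delta=\min_s(\mu_s-L_s/2)$.
\end{theo}

\begin{proof}
Update (\ref{eq:block}) is a PIRE step in $x_s$ with the other blocks frozen. Adding the $S$ descent estimates gives the displayed inequality, and the rest of Theorem \ref{thm:descent} follows as before. Adding the $S$ copies of (\ref{eq:A}), and those of (\ref{eq:B}), gives (\ref{eq:A}) and (\ref{eq:B}) for the full vector, with $q_s^k=\nabla_sh(x^{k,s})+\mu_s\Delta_s^k$. The only property of $q^k$ used in Theorem \ref{thm:stat} is that $q^k\to\nabla h(x^*)$ along the subsequence. This still holds, since $\|x^{k,s}-x^k\|\le\|\Delta^k\|\to0$.
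\end{proof}

\section{Examples}

Three exact computations explain the form of our statements. In each of them $\lambda=1$, conditions \textbf{C1}--\textbf{C4} hold, and $f\ge0$ on $\R^d_+$.

\paragraph{Example 1: the limiting weight can be infinite.}
Let $f(y)=\sqrt y$ on $Y=\R_+$, $g(x)=x^2$, $h(x)=x^2/2$, $\mu=2$ and $x^1=1$. Then $w^k=1/(2x^k)$ and $x^{k+1}=(x^k)^2/(2x^k+1)$, so the iterates are positive and tend to $0$. Since $f$ has no supergradient at $0$, condition (\ref{eq:stat}) fails at the limit. Hence the hypothesis of Theorem \ref{thm:stat}(2) cannot be dropped. Part (1) holds with $w^*=\infty$.

\paragraph{Example 2: stationarity must be understood as (\ref{eq:stat}).}
Let $Y=\R$, $\mu=1$ and
\[
f(y)=\min\{y,(y+1)/2\},\qquad g(x)=\max\{|x|,2|x|-1\},\qquad h(x)=\tfrac12(x-3)^2 .
\]
At $x=1$ the weight $w=1$ is admissible, and $g(x)+\frac12(x-3)^2$ is minimized at $x=1$. So the constant sequence $x^k=1$ is a run of PIRE. But $f(g(x))=|x|$, so $F$ is smooth near $1$ and $F'(1)=-1$.

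\paragraph{Example 3: parallel splitting can cycle.}
Let $S=3$, $f_s(y)=y$, $g_s(x_s)=|x_s|$ and $h(x)=\frac12(x_1+x_2+x_3)^2$. Then $A_s=1$, and $\mu_s=1$ satisfies $\mu_s>\|A_s\|^2/2$. From $(1,1,1)$, the gradient step leads to $(-2,-2,-2)$, and soft thresholding gives $(-1,-1,-1)$. By symmetry, PIRE-PS alternates between $\pm(1,1,1)$, and neither point is stationary. The step that fails in \cite{pire} is the estimate $\|\sum_sA_s\Delta_s\|^2\le\sum_s\|A_s\|^2\|\Delta_s\|^2$, which omits the cross terms.

\section{Conclusions}

The convergence theorem for PIRE follows from the two inequalities that describe a step. One substitution gives descent, and one passage to the limit gives stationarity. The same two inequalities handle alternating updates and penalties with infinite slope at zero. Parallel splitting with unequal step sizes reduces to PIRE by rescaling, once its step size condition is corrected.

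\end{document}
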